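# When Federated Policy Gradient Converges: A Fifth-Power Stepsize Law and the Cost of Time-Varying Computations

Claude

*Autonomous unpublished manuscript*

***Abstract*—In federated reinforcement learning (FRL), agents with different computing power take different numbers of local policy gradient steps before their policies are averaged. We determine exactly which nonincreasing stepsizes $\gamma_t$ with $\sum_t\gamma_t=\infty$ make this procedure converge. For fixed local iteration numbers, not all equal to one, it converges on every smooth problem if and only if $\sum_t\gamma_t^5<\infty$. The usual analysis requires $\sum_t\gamma_t^3<\infty$. If the fifth powers are not summable, a run with exact gradients that starts at an optimal policy can return infinitely often to policies that are nearly the worst for every agent. We also treat iteration numbers that vary over time. The worst-case long-run loss of return per round is $\Theta(\gamma^p)$, where $p$ is 1, 2, 3, 4 or 5 according to how these numbers vary and whether the server normalizes the updates. The results apply equally to federated averaging on smooth nonconvex objectives.**

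## I. Introduction

Federated learning (FL) lets agents train one model without pooling their data. Its basic algorithm, federated averaging, alternates several local gradient steps with an average at a server [2]. FRL applies this idea to agents that seek a common policy for different environments [3]. Since agents also differ in computing power, Zhu and Gong [1] proposed Federated Heterogeneous Policy Gradient (FedHPG), in which each agent has its own local iteration number and batch size.

Two basic questions about this algorithm remain. First, does it converge? The guarantee in [1], like most nonconvex guarantees in FL, bounds the smallest or the average gradient norm along a run. Such a bound allows the algorithm to find a good policy and later destroy it. This is a real concern, because the averaged update need not be the gradient of any function. Charles and Rush [8] pointed this out and asked for methods that decide whether the resulting dynamics converge. Second, one motivation in [1] is that a device's computing power changes over time, yet its iteration numbers are fixed. What does such variation cost?

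In this paper, we answer both questions. The usual analysis treats local drift as an arbitrary gradient error of order $\gamma$. We show that this drift is itself a gradient, up to a remainder of order $\gamma^2$, and that the remainder can push against all agents indefinitely.

Our main contributions are the following.

- For any fixed iteration numbers, not all one, we prove that $\sum_t\gamma_t^5<\infty$ is necessary and sufficient for convergence. Polynomial stepsizes $t^{-a}$ therefore have the sharp threshold $a=1/5$.
- We give matching finite-time bounds on the return that FedHPG can lose, including the dependence on every agent's iteration number. The upper bound is dimension-free and needs neither similar environments nor third derivatives.
- For time-varying iteration numbers, we find the exact order of the loss under independent and under arbitrary variation, with plain and with normalized averaging.

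Section II discusses earlier work and Section III describes the model. Sections IV and V state the results for fixed and time-varying computations. Section VI concludes, and the appendices contain all proofs.

## II. Related Work

**Federated Reinforcement Learning.** For heterogeneous environments, known results include convergence to stationary points using momentum [9], and convergence of softmax policy gradient up to a heterogeneity floor [10]. Unequal computation speeds are treated in [11] by methods without local policy updates. We instead study the long-run behavior of uncorrected local updates.

**Federated Learning.** Standard nonconvex analyses [4], [5] bound the loss due to local drift by $O(\gamma^3)$ per round. This leads to the sufficient condition $\sum_t\gamma_t^3<\infty$, which relaxes the classical condition $\sum_t\gamma_t^2<\infty$ of [6]. See [7] for asymptotic results built on inequalities of this kind. The lower bounds in [12], [13] concern convex problems. To our knowledge, neither a weaker sufficient condition nor a matching necessary one was known. Wang et al. [4] showed that unequal iteration numbers reweight the objective, and they introduced normalized averaging.

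**Surrogate Objectives.** Federated averaging has an exact surrogate objective for quadratics [14]. In general it does not, and [8] gives periodic orbits for sufficiently many local steps. Taylor expansions show that the leading drift term is a gradient [15], [16]. Lemma 1 turns this observation into a global inequality that needs only Lipschitz gradients. We combine it with the Moreau envelope technique of [17]. Our lower bounds borrow two mechanisms from physics: motion by a geometric phase [18] and transport by state-dependent noise [19].

## III. Federated Policy Gradient with Heterogeneous Computations

There are $K\ge2$ agents. Agent $k$ has its own episodic Markov decision process (MDP), with state and action spaces common to all agents. Its expected return under the policy $\pi_\theta$, $\theta\in\mathbb R^d$, is $J_k(\theta)$. Each sampled trajectory gives an estimate of $\nabla J_k(\theta)$, for example by REINFORCE.

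### A. Algorithm Description

In round $t$, agent $k$ takes $\tau_{k,t}\in\{1,\dots,\tau_{\max}\}$ steps with a prescribed batch size $B_{k,t}$. We allow $B_{k,t}=\infty$, which means exact gradients. The stepsizes $\gamma_t>0$ are nonincreasing throughout.

> **Algorithm 1** FedHPG with plain or normalized averaging
>
> **for** $t=0,1,\dots$ **do**
>
> 1. Each agent $k$ starts at $\theta_t$ and takes $\tau_{k,t}$ gradient ascent steps of size $\gamma_t$, each with $B_{k,t}$ fresh trajectories. Call the result $\theta_t^k$.
> 2. The server sets $\displaystyle\theta_{t+1}=\theta_t+\frac1K\sum_k\frac{a(\tau_{k,t})}{\tau_{k,t}}(\theta^k_t-\theta_t)$.

*Plain averaging* is $a(\tau)=\tau$, as in [1]. *Normalized averaging* is $a(\tau)=1$, following [4].

### B. Computation Models

We consider three models for the vector $(\tau_{k,t})_k$.

- *Fixed:* it equals $(\tau_k)_k$ in every round, and $\tau_{\max}=\max_k\tau_k$.
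- *Independent:* it is drawn in each round from one distribution, independently of the past.
- *Arbitrary:* it is chosen at the start of each round by any rule, possibly random.

In the first two models, put
$$\bar a=\frac1K\sum_k\mathbb E\,a(\tau_{k,t}),\qquad w_k=\frac{\mathbb E\,a(\tau_{k,t})}{K\bar a}.$$
In the third, put $\bar a=1$ and $w_k=1/K$. The effective stepsize is $\alpha_t=\bar a\gamma_t$, and the objective is $J_w=\sum_kw_kJ_k$.

Under normalized averaging, $J_w$ is the ordinary average return. Under plain averaging with unequal $\tau_k$, the weights cannot be omitted [4], although the guarantee in [1] is stated without them.

## IV. Convergence Analysis for Fixed Computations

An *instance* is a set of environments and a policy class that satisfy the following assumptions, together with an initial parameter $\theta_0$.

**Assumption 1. (Bounded gradient variance)** Agent $k$'s one-trajectory gradient estimate is unbiased, with variance at most $\sigma_k^2$.

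**Assumption 2. (Bounded return and gradient)** Each $J_k$ is bounded, and $\|\nabla J_k\|\le G$.

**Assumption 3. (Smoothness)** Each $\nabla J_k$ is $L$-Lipschitz.

All three hold in the setting of [1], where the rewards and the first two derivatives of $\log\pi_\theta$ are bounded. Our lower-bound instances lie in that setting. Define
$$\Lambda=\sum_kw_k(\tau_k^2-1),\qquad \varepsilon_t=\gamma_t^2L^2G\Lambda .$$

**Theorem 1.** Consider the fixed model with either averaging rule.

(a) If $\gamma_0L\tau_{\max}\le1/100$, then on every instance and for every $T$,
$$\mathbb E J_w(\theta_T)\ge J_w(\theta_0)-\frac{G^2}{L}-\sum_{t<T}\big(\alpha_t\varepsilon_t^2+S_t\big),$$
where
$$S_t=\frac{\gamma_t^2L}{K}\sum_k\Big(\frac8K+16\gamma_tL\tau_k\Big)\frac{\tau_k\sigma_k^2}{B_{k,t}}.$$

(b) There are absolute constants $c,C>0$ with the following property. Suppose that $\max_kw_k\le2/3$ and $\gamma_t\equiv\gamma\le c/(L\tau_{\max})$. For every $T$ there is an instance with $d=4$, started at a global maximizer of $J_w$, on which exact gradients give
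$$J_k(\theta_T)\le J_k(\theta_0)+\frac{CG^2}{L}-c\,\alpha_0\varepsilon_0^2\,T\qquad\text{for every }k.$$

**Remark 1.** The term $S_t$ comes from sampling and vanishes as the batches grow. The term $\alpha_t\varepsilon_t^2$ comes from local iterations and has order $\gamma_t^5$. It vanishes exactly when all $\tau_k=1$. Part (b) shows that its dependence on $\gamma$, $L$, $G$ and the iteration numbers is tight. Every agent loses in (b), so no reweighting of the objective explains the loss.

The next theorem is our main result.

**Theorem 2.** Consider the fixed model with either averaging rule. Suppose that some $\tau_k\ge2$ and that $\sum_t\gamma_t=\infty$.

(a) Suppose that $\sum_t\gamma_t^5<\infty$ and that $\sum_t\gamma_t^2/B_{k,t}<\infty$ for all $k$. Then on every instance, almost surely, $J_w(\theta_t)$ converges and $\nabla J_w(\theta_t)\to0$.

(b) Suppose that $\sum_t\gamma_t^5=\infty$, and let $\delta>0$. There is an instance with $d=4$, started at a global maximizer of $J_w$, on which exact gradients give $\limsup_t\|\nabla J_w(\theta_t)\|>0$. Moreover, the normalized returns
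$$\frac{J_k(\theta_t)-\inf J_k}{\sup J_k-\inf J_k},\qquad k=1,\dots,K,$$
are all below $\delta$ in infinitely many rounds, and all above $1-\delta$ in infinitely many rounds.

**Remark 2.** With exact gradients and $\gamma_t\to0$, inequality (5) below shows that the stepsize-weighted average of $\|\nabla J_w(\theta_t)\|^2$ still tends to zero in case (b). The customary performance measure therefore cannot detect these repeated collapses.

**Corollary 1.** Suppose that some $\tau_k\ge2$, and let $\gamma_t=\gamma_0(t+1)^{-a}$ with $0\le a\le1$. With exact gradients, FedHPG converges on every instance, in the sense of Theorem 2(a), if and only if $a>1/5$.

## V. Extension to Time-Varying Computations

Define the exponent $p$ by the following table.

| Iteration numbers | Plain averaging | Normalized averaging |
|---|---|---|
| Arbitrary | 1 | 3 |
| Independent | 2 | 4 |
| Fixed | 5 | 5 |

The last row is Theorem 1. The other entries are also exact.

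**Theorem 3.** Consider any of the four time-varying entries, and let $B_t=\min_kB_{k,t}$.

(a) If $\gamma_0L\tau_{\max}\le1/100$, then
$$\mathbb E J_w(\theta_T)\ge J_w(\theta_0)-\frac{G^2}{L}-C'\sum_{t<T}\Big(\gamma_t^p+\frac{\gamma_t^2}{B_t}\Big),$$
where $C'$ depends only on $L$, $G$, $\tau_{\max}$ and $\max_k\sigma_k$. If this series converges and $\sum_t\gamma_t=\infty$, the conclusion of Theorem 2(a) holds.

(b) There are absolute constants $c,C>0$ with the following property. For every $\gamma_t\equiv\gamma\le c/L$ and every $T$, there are an instance with $K=d=2$ and iteration numbers $\tau_{1,t}\in\{1,2\}$, $\tau_{2,t}\equiv1$ in the given model for which exact gradients give
$$\mathbb EJ_k(\theta_T)\le J_k(\theta_0)+\frac{G^2}{L}\big(C-c(\gamma L)^pT\big),\qquad k=1,2.$$

**Remark 3.** Differences between agents do not change the exponent, but variation over time does. Normalization recovers two powers of the stepsize and independence recovers one. Even together, they fall short of keeping each agent's iteration number constant.

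## VI. Conclusion and Future Work

We have characterized the stepsizes for which FedHPG converges under fixed computations. We have also found the exact order of its worst-case loss under three computation models and two averaging rules.

Some questions remain open. For time-varying computations, our lower bounds use constant stepsizes, and we have not shown that $\sum_t\gamma_t^p<\infty$ is necessary for each decaying schedule. The instances for $p=2,3,4$ have large third derivatives, so further smoothness may improve those exponents. Special policy classes, such as tabular softmax, may also behave better than the worst case.

## Appendix A. A Potential for Local Iterations

Let $f$ be one of the $J_k$, and let $\gamma L\tau\le1/100$. Put $\theta^0=\theta$, $g_j=\nabla f(\theta^j)$ and $\theta^{j+1}=\theta^j+\gamma g_j$. Define
$$D(\theta)=\frac1\tau\sum_{j<\tau}g_j,\qquad U^\gamma(\theta)=\frac1\tau\sum_{j<\tau}\Big[f(\theta^j)-\frac\gamma2\sum_{i<j}\|g_i\|^2\Big].$$

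**Lemma 1.**

(i) $D$ is $2L$-Lipschitz, and $\|D-\nabla f\|\le\gamma LG(\tau-1)$.

(ii) For all $\theta$ and $v$,
$$U^\gamma(\theta+v)-U^\gamma(\theta)\ge\langle D(\theta),v\rangle-\tfrac13\gamma^2L^2G(\tau^2-1)\|v\|-3L\|v\|^2.$$

(iii) $U^0=f$, and $|U^\gamma-U^{\gamma'}|\le3\tau G^2(\gamma-\gamma')$ for $0\le\gamma'\le\gamma$.

*Proof.* Let $v_j$ and $d_j$ be the changes in $\theta^j$ and $g_j$ when $\theta$ is replaced by $\theta+v$. Then $v_j=v+\gamma\sum_{i<j}d_i$. Since $(1+\gamma L)^\tau\le2$, we have $\|v_j\|\le2\|v\|$ and $\|d_j\|\le2L\|v\|$. Also $\|g_j-g_i\|\le\gamma LG(j-i)$ for $i<j$. This proves (i).

By smoothness, $f(\theta^j)$ increases by at least
$$\langle g_j,v\rangle+\gamma\sum_{i<j}\langle g_j,d_i\rangle-2L\|v\|^2.$$
The quantity $\frac12\|g_i\|^2$ increases by exactly $\langle g_i,d_i\rangle+\frac12\|d_i\|^2$. Hence $U^\gamma$ increases by at least
$$\langle D,v\rangle+\frac\gamma\tau\sum_{i<j<\tau}\langle g_j-g_i,d_i\rangle-3L\|v\|^2 .$$
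Since $\sum_{i<j<\tau}(j-i)=(\tau^3-\tau)/6$, this proves (ii).

Replacing $\gamma$ by $\gamma'$ moves each $\theta^j$ by at most $2\tau G(\gamma-\gamma')$. The first term in the bracket defining $U^\gamma$ then changes by at most $2\tau G^2(\gamma-\gamma')$. The second changes by at most $(\frac12+2\gamma L\tau)\tau G^2(\gamma-\gamma')$. This proves (iii). ∎

## Appendix B. Proofs of Theorems 1(a), 2(a) and 3(a)

**The potential.** Write $D_{k,\tau}$ and $U_{k,\tau}$ for the objects of Lemma 1 with $f=J_k$ and $\gamma=\gamma_t$. In the fixed and independent models, set
$$F_t=\frac1{K\bar a}\sum_k\mathbb E\big[a(\tau_{k,t})D_{k,\tau_{k,t}}\big],\qquad \mathcal U_t=\frac1{K\bar a}\sum_k\mathbb E\big[a(\tau_{k,t})U_{k,\tau_{k,t}}\big].$$
In the independent model, use $\varepsilon_t=\gamma_t^2L^2G\tau_{\max}^2$. In the arbitrary model, set $F_t=\nabla J_w$, $\mathcal U_t=J_w$ and $\varepsilon_t=0$.

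These are convex combinations. So in all cases $F_t$ is $2L$-Lipschitz, $F_t=\nabla J_w+O(\gamma_t)$, and the pair $(F_t,\mathcal U_t)$ satisfies Lemma 1(ii) with linear error $\varepsilon_t\|v\|/3$.

The function $\mathcal U_t$ need not be differentiable, so we use its envelope
$$V_t(\theta)=\max_\eta\big\{\mathcal U_t(\eta)-4L\|\eta-\theta\|^2\big\}.$$
Lemma 1(iii) and the smoothness of $J_w$ give
$$-3\gamma_t\tau_{\max}G^2\le V_t-J_w\le3\gamma_t\tau_{\max}G^2+\frac{\|\nabla J_w\|^2}{14L},\tag{1}$$
as well as $|V_{t+1}-V_t|\le3\tau_{\max}G^2(\gamma_t-\gamma_{t+1})$.

Let $\eta$ attain the maximum at $\theta$, and put $P=8L(\eta-\theta)$. Using the same $\eta$ at $\theta+v$ gives
$$V_t(\theta+v)\ge V_t(\theta)+\langle P,v\rangle-4L\|v\|^2.\tag{2}$$
The optimality of $\eta$ and Lemma 1(ii), with $v\to0$, give $\|P-F_t(\eta)\|\le\varepsilon_t/3$. Also $\|F_t(\eta)-F_t(\theta)\|\le\|P\|/4$. Therefore
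$$\|P-F_t(\theta)\|\le\tfrac13\big(2\varepsilon_t+\|F_t(\theta)\|\big).\tag{3}$$

**One round.** From now on, $F_t$ stands for $F_t(\theta_t)$. Let $\mathbb E_t$ condition on the past, including $(\tau_{k,t})_k$ in the arbitrary model. Write
$$\theta_{t+1}-\theta_t=\alpha_t(F_t+e_t+n_t),$$
where $e_t$ is determined by the past and $\mathbb E_tn_t=0$. By (3) and Young's inequality,
$$\langle P,F_t+e_t\rangle\ge\tfrac13\|F_t\|^2-\varepsilon_t^2-3\|e_t\|^2 .$$
Since $8L\alpha_t\le1/12$, inequality (2) yields
$$\mathbb E_tV_{t+1}(\theta_{t+1})\ge V_t(\theta_t)+\frac{\alpha_t}4\|F_t\|^2-R_t-3\tau_{\max}G^2(\gamma_t-\gamma_{t+1}),\tag{4}$$
where
$$R_t=\alpha_t\varepsilon_t^2+4\alpha_t\|e_t\|^2+4L\alpha_t^2\,\mathbb E_t\|n_t\|^2.$$
Summing and using (1),
$$\mathbb EJ_w(\theta_T)\ge J_w(\theta_0)-\frac{G^2}L+\sum_{t<T}\mathbb E\Big[\frac{\alpha_t}4\|F_t\|^2-R_t\Big].\tag{5}$$

**The error terms.** Fix an agent and its iteration number $\tau$, and put $\zeta^2=\sigma_k^2/(\tau B_{k,t})$. Its sampling errors are martingale differences. By the discrete Gronwall inequality, its sampled and exact local iterates differ by at most $2\gamma_t\tau\zeta$ in root mean square. Its average sampled gradient is therefore $D_{k,\tau}$, plus a centered term of root mean square at most $\zeta$, plus a term of root mean square at most $2\gamma_tL\tau\zeta$. So the squared bias is at most $4(\gamma_tL\tau)^2\zeta^2$, and the variance is at most $2\zeta^2$.

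- *Fixed model.* Jensen's inequality, independence across agents and $\alpha_tw_k\le\gamma_t\tau_k/K$ give $R_t\le\alpha_t\varepsilon_t^2+S_t$.
- *Independent model.* The random iteration numbers add a centered term to $n_t$. It is $O(1)$ under plain averaging. Under normalized averaging it is $O(\gamma_t)$, by Lemma 1(i). This adds $O(\gamma_t^2)$ or $O(\gamma_t^4)$ to $R_t$.
- *Arbitrary model.* A term of the same size enters $e_t$ instead. This adds $O(\gamma_t)$ or $O(\gamma_t^3)$.

Together with (5), these estimates prove the finite-time bounds.

**Convergence.** The summability hypotheses imply $\gamma_t\to0$, so (4) holds from some round on. They also bound $R_t$ by a summable deterministic sequence.

The Robbins–Siegmund theorem [20] states that if nonnegative adapted sequences satisfy $\mathbb E_tZ_{t+1}\le Z_t-Y_t+r_t$ with $\sum r_t<\infty$, then $Z_t$ converges and $\sum Y_t<\infty$ almost surely. Apply it to a large constant minus $V_t(\theta_t)$. It shows that $V_t(\theta_t)$ converges and that $\sum\alpha_t\|F_t\|^2<\infty$. In addition, $\sum\alpha_t\|e_t\|^2<\infty$, and the $L^2$-bounded martingale $\sum\alpha_tn_t$ converges.

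For large $t$, take a window of rounds that starts at $t$ and has $\sum\alpha_s\in[1,2]$. These facts and the Cauchy–Schwarz inequality show that $\max_s\|\theta_s-\theta_t\|$ over the window tends to zero. Hence so does $\max_s\|F_s-\nabla J_w(\theta_t)\|$. The sum of $\alpha_s\|F_s\|^2$ over the window also tends to zero, so $\nabla J_w(\theta_t)\to0$. By (1), $J_w(\theta_t)$ converges. ∎

## Appendix C. Proofs of Theorems 1(b) and 2(b)

**From functions to MDPs.** Let $J_1,\dots,J_K$ be smooth functions with bounded gradients and Hessians, and with $|J_k|\le R$. Take one state, horizon one and actions $0,\dots,K$. Set
$$\pi_\theta(k)=\frac{2+J_k(\theta)/R}{4K}\qquad(k\ge1),$$
and give the remaining probability to action $0$. Agent $k$ receives reward $4KR$ for action $k$ and zero otherwise, so its return is $J_k+2R$. All action probabilities are at least $1/(4K)$. Thus the first two derivatives of $\log\pi_\theta$, and the REINFORCE estimate, are bounded.

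**Scaling.** Suppose the gradients and Hessians are bounded by $C$. Then $\frac{G^2}{CL}J_k(L\theta/G)$ satisfies Assumptions 2 and 3, and its run is a rescaled copy of the original run with stepsizes $\gamma_tL/C$. It therefore suffices to construct functions with $L,G=O(1)$. In Theorem 2(b) we may choose $L$, so we may take $\gamma_0$ as small as needed.

**The functions.** Split the agents into two nonempty groups, and choose numbers $s_k$, constant on each group, with $|s_k|\ge1$ and $\sum_kw_ks_k=0$. If $\max_kw_k\le2/3$, some group has weight in $[1/3,2/3]$, and we can arrange $|s_k|\le2$. Constants in this appendix depend only on $\max_k|s_k|$.

Write $\theta=(x,z,u)\in\mathbb R\times\mathbb C\times\mathbb R$ and $y=(z,u)$. On $\mathbb C$, use $\langle z,z'\rangle=\operatorname{Re}(\bar zz')$ and $z\times z'=\operatorname{Im}(\bar zz')$. Let $\chi(y)\in[0,1]$ be a smooth radial cutoff that equals 1 for $\|y\|\le1$ and 0 for $\|y\|\ge2$. Let $b$ be smooth and bounded, with $|b'|\le1/4$, $|b''|\le1$ and $b(0)=\sup b$. Define
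$$J_k=b(x)+\chi(y)\Big[s_ku+\big\langle z,(s_k-\mathrm iu)e^{\mathrm ix}\big\rangle-\|y\|^2\Big].$$
The quantities $L$, $G$ and $\sup|J_k-b|$ are $O(1)$, uniformly in $b$. Since $J_w\le b$, the initial point $\theta_0=0$ maximizes $J_w$. Put
$$\omega_t=\gamma_t^2\Lambda,\qquad X_t=\sum_{s<t}\alpha_s\omega_s .$$

**Lemma 2.** There are constants $c_0,C_0>0$, independent of $b$, with the following property. Suppose that $\gamma_0\tau_{\max}\le c_0$ and that, for every $t$,
$$b'(x)\ge-\omega_t/24\quad\text{whenever }x\ge X_t/48-C_0-1.\tag{6}$$
Then $x_t\ge X_t/48-C_0$ for every $t$.

*Proof. Step 1: $y$ stays small.* For $\|y\|\le1$, we have $\nabla_yJ_w=-A(x)y$, where $A(x)$ is symmetric with eigenvalues $1,2,3$. By Lemma 1(i) and $\sum_kw_k(\tau_k-1)\le\sqrt\Lambda$,
$$\|y_{t+1}\|\le(1-\alpha_t)\|y_t\|+C\alpha_t\sqrt{\omega_t}.$$
Thus all global and local iterates have $\|y\|=O(c_0)$. For small $c_0$, they also stay within distance 1 of the start of their round. By convexity, $\|y_{t+1}\|^2\le(1-\alpha_t)\|y_t\|^2+C^2\alpha_t\omega_t$. Hence
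$$\sum_{t<T}\alpha_t\|y_t\|^2=O(X_T).$$

Since $\theta_0$ maximizes $J_w$, inequality (5) gives $\sum_{t<T}\alpha_t\|F_t\|^2=O(1+\omega_0X_T)$. As $\omega_0\le c_0^2$, the Cauchy–Schwarz inequality gives, for small $c_0$ and a suitable $C_0$,
$$\sum_{t<T}\alpha_t|z_t|\,\|F_t\|\le X_T/48+C_0.\tag{7}$$

*Step 2: all local paths turn in the same direction.* Let
$$g=\nabla_zJ_k=(s_k-\mathrm iu)e^{\mathrm ix}-2z,$$
and let $\dot g$ be its derivative along the vector field $\nabla J_k$. At $y=0$, we have $\nabla J_k=(b',s_ke^{\mathrm ix},s_k)$. There,
$$\dot g=s_k\big(\mathrm i(b'-1)-2\big)e^{\mathrm ix},\qquad g\times\dot g=-s_k^2(1-b')\le-3/4 .$$
Both $g$ and $\dot g$ are $O(1)$-Lipschitz for $\|y\|\le1$. Along agent $k$'s local iterates, therefore, $g_j-g_i=\gamma_t(j-i)(\dot g_i+O(c_0))$. For small $c_0$, this gives
$$g_i\times g_j\le-\gamma_t(j-i)/2\qquad(i<j).\tag{8}$$

*Step 3: turning produces motion in $x$.* The function $J_k-b$ is invariant under $(x,z,u)\mapsto(x+s,e^{\mathrm is}z,u)$. Differentiating in $s$ gives
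$$\partial_xJ_k=b'(x)-z\times\nabla_zJ_k.$$
The $j$-th local iterate has $z$-coordinate $z_t+\gamma_t\sum_{i<j}g_i$. Averaging over $j$, the $x$- and $z$-components of $D_{k,\tau_k}$ satisfy
$$D^x=\frac1{\tau_k}\sum_jb'(x^j)-z_t\times D^z-\frac{\gamma_t}{\tau_k}\sum_{i<j}g_i\times g_j .$$
By (8), the last term, including its sign, is at least $\gamma_t^2(\tau_k^2-1)/12$.

Suppose the conclusion holds in round $t$. Then (6) applies to all local iterates of that round. Averaging with the weights $w_k$ gives
$$x_{t+1}-x_t\ge\alpha_t\big(\omega_t/24-|z_t|\,\|F_t\|\big).$$
Summing over rounds and using (7) completes the induction. ∎

**Proof of Theorem 1(b).** Choose $b$ nonincreasing, constant on $(-\infty,0]$ and eventually constant. Require $b'\ge-\omega_0/24$, with equality on $[1,X_T+1]$. Lemma 2 gives
$$b(0)-b(x_T)\ge\alpha_0\omega_0^2T/1152-O(1).$$
Since $J_k=b+O(1)$, scaling finishes the proof. ∎

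**Proof of Theorem 2(b).** Since $\Lambda>0$ and $\sum\gamma_t^5=\infty$, we have $X_t\to\infty$. Define
$$\ell(x)=\omega_t/24\quad\text{for }x+C_0+1\in[X_t/48,\,X_{t+1}/48).$$
This function is positive and nonincreasing, and $b'\ge-\ell$ implies (6). Its integral is
$$\frac1{1152}\sum_t\alpha_t\omega_t^2=\frac{\bar a\Lambda^2}{1152}\sum_t\gamma_t^5=\infty .$$
Averaging $\ell$ over $[x,x+1]$ with a smooth weight gives a smooth minorant whose integral is also infinite. From any point, then, $b$ can descend by any amount while respecting (6).

Fix a large $\Delta$ and let $b=\Delta$ on $(-\infty,0]$. Continue $b$ by repeating the following pattern forever, with smooth joins and $|b''|\le1$:

1. Descend to $0$ with $b'\ge-\ell$.
2. Remain at $0$ on an interval of length 2.
3. Climb to $\Delta$, with slope $1/4$ on an interval of length 2.
4. Remain at $\Delta$ on an interval of length 2.

By Lemma 2, $x_t\to\infty$ in steps of size at most 1, so it visits all these intervals of length 2. On the climbing intervals, $\partial_xJ_w=1/4+O(\|y\|^2)\ge1/5$. On the flat ones, every $J_k$ is within $O(1)$ of its infimum or its supremum, respectively. Each $J_k$ has range at least $\Delta-O(1)$, so a large enough $\Delta$ proves the claim. ∎

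## Appendix D. Proof of Theorem 3(b)

We again work with $L,G=O(1)$. All constants in this appendix are absolute.

**A potential that noise descends.** Let $\mathcal L_0=\partial_\phi^2-\phi\,\partial_\phi$, and let $\mathsf E$ denote expectation over a standard normal $\phi$. Choose a smooth compactly supported $\psi$ with $\mathsf E[(\psi')^2]=1$, and put $q=-\mathcal L_0\psi$. Integration by parts gives $\mathsf E[q\psi]=1$. Put $M=\mathsf E[q'\psi']$. For a small $\beta>0$, define
$$\Psi(u,\phi)=-\tfrac12\phi^2+\beta q(\phi)\sin u+\beta^2\Psi_0(u),$$
where
$$\Psi_0'(u)=\tfrac18-\cos^2u\cos2u+(1-M)\sin u\cos u .$$
The mean of $\Psi_0'$ is $-1/8$, so $\Psi_0(u)=-u/8+O(1)$.

We use a perturbed test function [21] for the generator $\mathcal L=\partial_\phi^2+\nabla\Psi\cdot\nabla$. Let $\psi_1,\psi_2$ solve
$$\mathcal L_0\psi_1=1-q\psi,\qquad\mathcal L_0\psi_2=M-q'\psi'.$$
Each right side $Q$ has Gaussian mean zero and is constant outside a compact set. We take
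$$\psi_i'(\phi)=e^{\phi^2/2}\int_{-\infty}^\phi Q(s)e^{-s^2/2}\,ds.$$
On each tail this is a multiple of the Gaussian Mills ratio, so it and its derivatives are bounded.

Let $H(u)$ satisfy $H'=\exp(\frac12\sin2u)$, and set
$$W=H+\beta H'\cos u\;\psi+\beta^2\Big[\cos u\,(H'\cos u)'\,\psi_1+H'\sin u\cos u\;\psi_2\Big].$$
In $\mathcal LW$, the terms of order $\beta$ cancel because $\mathcal L_0\psi=-q$. The coefficient of $\beta^2$ is
$$\cos u\,(H'\cos u)'+MH'\sin u\cos u+\Psi_0'H'=H'/8 .$$
Consequently,
$$\mathcal LW\ge\beta^2/14-C\beta^3(1+|\phi|).\tag{9}$$
The derivatives of $W$ of orders one to three are $O(1+|\phi|)$. Also $W=\bar Hu+O(1+|\phi|)$, where $\bar H>0$ is the mean of $H'$.

**The instance.** Divide the rounds into blocks of length $N$, and put $h=N\gamma/2$, assumed small. In each block draw an independent uniform sign $\xi$. Agent 1 takes two steps per round if $\xi=1$ and one step otherwise. Use the following parameters.

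| Rule | $\kappa$ | $m$ | $\nu$ | $m'$ | $\nu'$ |
|---|---|---|---|---|---|
| Plain | $0$ | $3/2$ | $1/2$ | $3/2$ | $1/2$ |
| Normalized | $1$ | $1+\gamma/4$ | $\gamma/4$ | $1$ | $0$ |

Put $r=\nu\sqrt{h/2}$, $\lambda=r\beta^2/32$ and $f(y)=y+\kappa y^2/2$. For $\theta=(x,y)\in\mathbb R^2$, with $\theta_0=0$, define
$$J_1=f(y)-\lambda x,\qquad J_2=-mf(y)+m'\lambda x+r^2\Psi(x/r,y/r).$$
Agent 1's displacement, multiplied by $a(\tau)/\tau$, is exactly
$$\gamma\big(-\lambda(m'+\nu'\xi),\ (m+\nu\xi)(1+\kappa y)\big).$$
Hence
$$\theta_{t+1}-\theta_t=\frac\gamma2\Big[r\nabla\Psi(\theta_t/r)+\xi\big(-\lambda\nu',\ \nu(1+\kappa y_t)\big)\Big].\tag{10}$$
For small $\beta$ and $\gamma$, the second coordinate of (10) keeps $|y_t|\le2\nu\le1$.

We may therefore cut off $f(y)$ and the term $-y^2/2$ smoothly outside $|y|\le2$. We also flatten the terms linear in $x$, including the linear part of $\Psi_0$, beyond the range reachable in $T$ rounds. The run is unchanged. The resulting functions are bounded, with gradients and Hessians of size $O(1)$.

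**One block.** Put $(u,\phi)=\theta/r$. We have $|\phi|\le\sqrt{8/h}$ and $\kappa|y|\le h$. By (10), the point $(u,\phi)$ moves by $O(\sqrt h)$ within a block. Since $\nabla\Psi$ is Lipschitz, the displacement over the block is
$$h\nabla\Psi+\xi\big(-h\beta^2\nu'/32,\ \sqrt{2h}\big)+O(h^{3/2}),$$
with $\nabla\Psi$ evaluated at the start of the block.

Index the blocks by $n$. In particular, $\phi_{n+1}=(1-h)\phi_n+\sqrt{2h}\,\xi+O(h)$. This gives $\mathbb E\phi_{n+1}^2\le(1-h)\mathbb E\phi_n^2+Ch$, so $\mathbb E\phi_n^2=O(1)$. Taylor's theorem gives
$$\mathbb E[W_{n+1}-W_n\mid u_n,\phi_n]=h\,\mathcal LW(u_n,\phi_n)+O\big(h^{3/2}(1+\phi_n^2)\big).$$
Fix a small $\beta$, and then a small $h_0$. By (9), for all $h\le h_0$ we have $\mathbb E[W_{n+1}-W_n]\ge h\beta^2/20$. Hence $\mathbb Eu_n\ge chn-C$.

**The loss.** Along the run,
$$J_1=-\frac{\beta^2r^2}{32}\,u+O(1),\qquad J_2=-\frac{(4-m')\beta^2r^2}{32}\,u+O(1).$$
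An incomplete last block changes the returns by $O(1)$. So in $T$ rounds, each agent loses at least
$$cr^2\gamma T-C=\tfrac c2\,\nu^2h\gamma T-C$$
in expectation.

For $N=1$, the iteration numbers are independent and $h=\gamma/2$. The loss per round then has order $\gamma^2$ under plain averaging and $\gamma^4$ under normalized averaging. In the arbitrary model, take $N=\lfloor2h_0/\gamma\rfloor$. Then $h\in[h_0/2,h_0]$, and the orders are $\gamma$ and $\gamma^3$. The scaling and the MDP construction of Appendix C complete the proof. ∎
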